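# Exponentially Many Harmonic Balance Artifacts for Softening and Double-Well Duffing Oscillators under Weak, Slow Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study spurious solutions (artifacts) of the harmonic balance equations of a damped, periodically forced oscillator. For a polynomial restoring force of odd degree with positive leading coefficient, raising the order removes artifacts of any fixed size, uniformly in the frequency and for every smooth forcing, exactly when the force is monotone. For the softening and double-well Duffing oscillators under sufficiently weak sinusoidal forcing, which have just three periodic responses, we determine up to absolute constants the order at which artifacts disappear. It is the forcing amplitude divided by the product of damping and frequency. Up to a constant multiple of the square root of this order, the number of artifacts is at least exponential in the number of harmonics.

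**Keywords:** *harmonic balance method; Duffing oscillator; spurious solutions; truncation order; spectral factorization.*

**Mathematics Subject Classification (2010):** 34C25, 65L60, 70K40, 42A05.

## 1 Introduction

The harmonic balance method (HBM) replaces the periodic response of a nonlinear oscillator by a truncated Fourier series and solves algebraic equations for the coefficients. Its users need to know whether a computed solution describes a real motion, and how many harmonics guarantee this.

Uddin, Nishu and Ullah [1] kept two harmonics for a damped hardening Duffing oscillator with slowly decaying linear stiffness. They reduced the system to one nonlinear equation and checked the outcome by numerical integration. Urabe [2] proved that the HBM converges to each nondegenerate periodic solution and gave an a posteriori existence test, which Woiwode and Krack [3] implemented along response curves. Breunung and Haller [4] exhibited failures of the method and pointed out the lack of an advance criterion for the order.

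Von Wagner and Lentz [5, 6] found numerically that the HBM produces solutions of the softening Duffing oscillator which correspond to no motion. They called these *artifacts*. Dai et al. [7] removed the nonphysical solutions that aliasing creates in a collocation variant of the method. Breiding et al. [8] counted the complex solutions for coupled Duffing oscillators with one harmonic each. To our knowledge, neither the order needed to exclude artifacts nor the growth of their number with the order has been determined.

We address both questions for the classical HBM, which has no aliasing. Theorem 2.1 treats polynomial restoring forces of odd degree with positive leading coefficient. It shows that monotonicity is necessary and sufficient for artifacts to disappear uniformly in the frequency under every smooth forcing. We then consider
$$\ddot x+2k\dot x\pm(x^3-x)=F\cos\omega t,\qquad k>0,\quad 0<F\le F_0(k),$$
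which has exactly three responses with the period of the forcing. With absolute constants $c_1,c_2,C_1>0$, the HBM of order $N$ has

- at least $e^{c_2N}$ artifacts if $N\le c_2\sqrt{F/(k\omega)}$;
- at least two artifacts if $N\le c_1F/(k\omega)$;
- only the three correct solutions if $N\ge C_1F/(k\omega)$.

The artifacts are trains of transitions between $-1$ and $1$. Gluing transition layers is a familiar technique, see Carr and Pego [9]. Here, however, the layers interact through their Gibbs oscillations, whose decay is not summable. We overcome this by reading their positions from a Fejér–Riesz factorization.

Section 2 treats the general oscillator, Section 3 the Duffing oscillator, and Section 4 the usual tests for artifacts.

## 2 Method

Consider
$$\ddot x+2k\dot x+g(x)=f(\omega t),\tag{1}$$
where $k,\omega>0$, $g$ is a real polynomial and $f$ is smooth and $2\pi$-periodic. We take the phase $\omega t$ as the new time, again called $t$, and put $\mathcal Lx=\omega^2x''+2k\omega x'$. Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$, and $P_N$ the Fourier projection onto it. The HBM of order $N\ge1$ is the system
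$$\mathcal Lx+P_Ng(x)=P_Nf,\qquad x\in\mathcal T_N.\tag{2}$$
Its solution set is denoted by $S_N(\omega)$. With $P_\infty$ the identity, $S_\infty(\omega)$ is the set of true $2\pi$-periodic responses.

We write $\langle v\rangle$ for the mean over a period and $\|v\|=\langle v^2\rangle^{1/2}$. On $\mathcal T_N$ we have Bernstein's inequality $\|v'\|_\infty\le N\|v\|_\infty$, and also $\|v\|_\infty\le\sqrt{2N+1}\,\|v\|$. For any periodic $v$,
$$\|v-P_Kv\|\le\frac{\|v'\|}{K+1},\qquad\|v-P_Kv\|_\infty\le\frac{2\|v'\|}{\sqrt{K+1}}.\tag{3}$$

**Definition 2.1** Let $0<\delta<1$. A solution $x\in S_N(\omega)$ is a *$\delta$-artifact* if $\langle|x-y|\rangle\ge\delta$ whenever $y\in S_\infty(\tilde\omega)$ and $|\tilde\omega-\omega|\le\delta\omega$.

The tolerance in the frequency ensures that a slightly displaced turning point of the response curve does not count as an artifact.

**Lemma 2.1** *Let $x\in S_N(\omega)$, $N\le\infty$, and let $0\le K\le N$ be an integer. Then*
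$$2k\omega\|x'\|^2=\langle fx'\rangle=-\langle f'x\rangle,\qquad\langle xg(x)\rangle=\omega^2\|x'\|^2+\langle fx\rangle,\tag{4}$$
$$\|g(x)-P_Kf\|_\infty\le\|x'\|\Big(\frac{2\|g'(x)\|_\infty}{\sqrt{K+1}}+\sqrt{2K}\,(\omega^2K+2k\omega)\Big).\tag{5}$$

**Proof.** Testing (2) with $x'$ and with $x$ gives (4). Next, $g(x)-P_Kf=(g(x)-P_Kg(x))-P_K\mathcal Lx$. Apply (3) to the first term, and the Cauchy–Schwarz inequality to the Fourier coefficients of the second. ∎

**Theorem 2.1** *Let $g$ have odd degree and positive leading coefficient, and let $k>0$.*

*(a) If $g$ is increasing, then for every smooth $f$ and every $\delta$ there is $N_0$ such that no $\delta$-artifact of order $N\ge N_0$ exists at any frequency.*

*(b) Otherwise there are a smooth $f$ and a $\delta$ such that every sufficiently large order has a $\delta$-artifact at some frequency.*

**Proof.** Since $zg(z)\ge cz^2-C$, (4) gives, uniformly in $\omega$ and $N\le\infty$,
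$$\omega\|x'\|\le C,\qquad\|x\|\le C,\qquad\omega\|x'\|^2\le C.\tag{6}$$
These bounds persist along the linear homotopy from $g$ to the identity, for which (2) is a nonsingular linear system. By degree theory $S_N(\omega)\ne\emptyset$ for finite $N$, and by compactness also for $N=\infty$.

Let $U'=g$ and $J(x)=\langle U(x)-fx\rangle$. Suppose that $U(z)-f(t)z$ has a unique minimum point $X(t)$ for almost every $t$. Then $X$ is bounded, and $J(X)$ is the infimum of $J$ over trigonometric polynomials. Moreover,
$$\|x_j\|\le C,\quad J(x_j)\to J(X)\quad\Longrightarrow\quad\langle|x_j-X|\rangle\to0.\tag{7}$$
Indeed, the nonnegative difference of the integrands tends to zero almost everywhere along subsequences. There $x_j\to X$ almost everywhere, and the $x_j$ are uniformly integrable.

(a) Suppose that $x_j\in S_{N_j}(\omega_j)$ are $\delta$-artifacts, with $N_j\to\infty$ and $\omega_j\to\omega_0\in[0,\infty]$. If $0<\omega_0<\infty$, a subsequence converges uniformly to an element of $S_\infty(\omega_0)$, a contradiction.

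In the other cases choose $y_j\in S_\infty(\omega_j)$. If $\omega_0=\infty$, then by (6) and the mean of (2), both $x_j$ and $y_j$ tend to the constant $g^{-1}(\langle f\rangle)$. If $\omega_0=0$, fix a trigonometric polynomial $v$. For large $j$, convexity of $U$ and (6) give
$$J(x_j)-J(v)\le\langle(g(x_j)-f)(x_j-v)\rangle=\omega_j^2\|x_j'\|^2+\langle v\mathcal Lx_j\rangle=O(\omega_j).$$
By (7), $x_j\to g^{-1}(f)$ in $L^1$, and the same holds for $y_j$. Both cases contradict Definition 2.1.

(b) Outside a countable set of $q$, the function $U(z)-qz$ has a unique minimum point $\xi(q)$. The function $\xi$ is nondecreasing. As $U$ is not convex, $\xi$ jumps at some $q_0$ from $z_1$ to $z_2>z_1$.

The map $x\mapsto P_Ng(x)$ is proper on $\mathcal T_N$, so its regular values form an open dense set. By Baire's theorem there is a smooth $f$, arbitrarily $C^2$-close to $q_0+\cos t$, such that $P_Nf$ is a regular value for every $N$. We may assume that $f$ takes each value at most twice and crosses $q_0$ at some $t_0$.

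Put $X=\xi(f)$. By (7), minimizers of $J$ on $\mathcal T_N$ tend to $X$ in $L^1$. They are nondegenerate solutions of (2) with $\omega=0$. The implicit function theorem therefore gives $\omega_N\in(0,1/N)$ and $x_N\in S_N(\omega_N)$ with $x_N\to X$ in $L^1$.

If the claim failed, there would be $y_j\in S_\infty(\omega_j)$ with $\omega_j\to0$ and $y_j\to X$ in $L^1$. By (4),
$$2k\omega_j\|y_j'\|^2\to-\langle f'\xi(f)\rangle=0.$$
Now (5) with $K=\lfloor1/\omega_j\rfloor$ gives $\|g(y_j)-f\|_\infty=o(1)(1+\|g'(y_j)\|_\infty)$. Hence the $y_j$ are uniformly bounded and $g(y_j)\to f$ uniformly. Every $z\in(z_1,z_2)$ is attained by $y_j$ at times tending to $t_0$. Thus $g=q_0$ on $(z_1,z_2)$, which is impossible. ∎

## 3 Example: the Duffing Oscillator

With the slow time frozen, the oscillator of [1] falls under Theorem 2.1(a), even in the limit of zero linear stiffness. If the linear and cubic coefficients have opposite signs, scaling leads to
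$$g(x)=\varepsilon(x^3-x),\qquad\varepsilon=\pm1,\qquad f=F\cos t.\tag{8}$$
This is the double-well oscillator for $\varepsilon=1$ and the softening oscillator for $\varepsilon=-1$. Put
$$\nu=\frac F{k\omega}.$$

**Theorem 3.1** *There are absolute constants $c_1,C_1>0$, and for each $k>0$ a number $F_0(k)>0$, such that the following hold for (8), $0<F\le F_0(k)$ and all $\omega>0$.*

*(a) The set $S_\infty(\omega)$ has exactly three elements, uniformly within $1/100$ of $-1$, $0$ and $1$. Each $S_N(\omega)$ contains three solutions uniformly within $2^{-N}$ of them.*

*(b) If $N\ge C_1\nu$, then $S_N(\omega)$ has no other elements.*

*(c) If $1\le N\le c_1\nu$, then $S_N(\omega)$ contains at least two $\frac14$-artifacts.*

**Theorem 3.2** *There is an absolute constant $c_2>0$ such that, under the same assumptions and after decreasing $F_0(k)$, the set $S_N(\omega)$ contains at least $e^{c_2N}$ distinct $\frac14$-artifacts whenever $1\le N\le c_2\sqrt\nu$.*

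Below $P=P_N$, $Q=I-P$ and $F\le\min(1,k^2)$. Constants are absolute unless indicated.

### 3.1 The three correct solutions

**Proof of Theorem 3.1(a), (b).** Let $z_0\in\{-1,0,1\}$. The multiplier of $\mathcal L+g'(z_0)$ on $e^{ijt}$ has modulus at least $3/4$ if $|j|\omega\le1/2$, and at least $k$ otherwise. For $x=z_0+v$, equation (2) reads
$$v=(\mathcal L+g'(z_0))^{-1}P\big(f-\varepsilon(3z_0v^2+v^3)\big).$$
The norms $\sum|\hat v_j|$ and $\sum2^{|j|}|\hat v_j|$ are submultiplicative and are not increased by $P$. For small $F$, the right side preserves a ball of radius $C(k)F$ in the second norm. There it has Lipschitz constant at most $1/2$ in both norms. We obtain a solution $v_N$ for each $N\le\infty$. In the first norm, $v_N-v_\infty$ is at most twice as large as $Qv_\infty$, hence at most $2^{-N}$.

Now let $x$ be any solution. By (4), $\omega\|x'\|\le1$ and $\|x\|^4-\|x\|^2\le1+\|x\|$. So $\|x\|\le2$, and then $\|x'\|^2\le\nu$. Suppose that $N\ge B\nu$ with $B$ large. Taking $K=\lfloor B\nu\rfloor$ in (5) gives
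$$\|g(x)\|_\infty\le F+2B^{-1/2}\|g'(x)\|_\infty+\sqrt{2B}\,(BF^2/k^2+2F).$$
For $F$ small in terms of $k$ and $B$, this is at most $3B^{-1/2}(1+3\|x\|_\infty^2)$. Hence $\|x\|_\infty\le2$, and by continuity $x$ stays within $CB^{-1/2}$ of one $z_0$. Subtracting the equations for $x$ and $z_0+v_N$, we find for their difference $d$ that
$$\|(\mathcal L+g'(z_0))d\|\le CB^{-1/2}\|d\|.$$
If $N\omega\le1/2$, an absolute $B=C_1$ forces $d=0$. If $N\omega>1/2$, including $N=\infty$, a suitable $B=B(k)$ does so. In this case $N\ge B\nu$ is automatic for $F\le k/(2B)$. ∎

### 3.2 A nondegenerate square wave

Let $\mathcal O_M$ be the space of real trigonometric polynomials with odd harmonics up to $2M-1$. Put $\mathcal E(v)=2M\langle(1-v^2)^2\rangle$.

**Lemma 3.1** *For every $M\ge1$ there is an odd function $u_M\in\mathcal O_M$ such that*
$$P_{2M}(u_M^3-u_M)=0,\qquad\mathcal E(u_M)\le0.885,\qquad\langle u_M\sin t\rangle\ge0.3,$$
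*and $u_M\ge0.6$ at the nodes $j\pi/(4M-1)$, $0<j<4M-1$. On $\mathcal O_M$, the operator $Hv=P_{2M}((3u_M^2-1)v)$ annihilates $u_M'$, and $H\ge0.008$ on the orthogonal complement of $u_M'$.*

**Proof.** We first find an odd $v\in\mathcal O_M$, nonnegative on $[0,\pi]$, with $\mathcal E(v)<0.885$. For $M=1$, the function $(2/\sqrt3)\sin t$ has $\mathcal E=2/3$. For $M\ge2$ take
$$v=\frac4\pi\sum_{j=1}^M\frac{\sin(2j-1)t}{2j-1},\qquad v'=\frac2\pi\,\frac{\sin2Mt}{\sin t}.$$
On $[0,\pi/2]$ the lobes of $v'$ alternate and decrease, so
$$0\le v\le\frac2\pi\int_0^\pi\frac{\sin s\,ds}{2M\sin(s/2M)}\le\frac{8\sqrt2}{3\pi}<1.21,$$
since the integral is largest for $M=2$.

On this interval put $\rho=1-v$, and let $\beta=2.21^2$. Then $(1-v^2)^2=\beta\rho^2-\varphi(\rho)$, where $\varphi(\rho)=\rho^2(\beta-(2-\rho)^2)$ is nonnegative on $[-0.21,1]$ and increasing on $[0,1]$. By Parseval's identity the mean of $\rho^2$ is
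$$\frac8{\pi^2}\sum_{j>M}(2j-1)^{-2}\le\frac2{\pi^2M}.$$
Since $\rho\ge1-4Mt/\pi$, the mean of $\varphi(\rho)$ is at least $(2M)^{-1}\int_0^1\varphi=(2M)^{-1}(\beta/3-8/15)$. Thus
$$\mathcal E(v)\le\beta\Big(\frac4{\pi^2}-\frac13\Big)+\frac8{15}<0.885.$$

Let $u_M$ minimize $\mathcal E$ among the odd elements of $\mathcal O_M$ that are nonnegative at the nodes, and put $V=1-u_M^2$. Averaging over the nodes and the point $0$ is exact for $V^2$, so the values of $V^2$ at these points sum to at most $1.77$. Since $V(0)=1$ and $V(\pi-t)=V(t)$, we get $V^2\le0.385$ at each node. Hence $u_M\ge0.6$ there.

The constraints are therefore inactive, and by symmetry $P_{2M}(u_M^3-u_M)=0$. The same quadrature gives $\langle u_M\sin t\rangle\ge0.6\langle\sin^2t\rangle=0.3$.

Finally, $H=2-3T$, where $Tv=P_{2M}(Vv)$ is symmetric and $\operatorname{tr}T^2\le2M\langle V^2\rangle\le0.885$. Differentiating the equation gives $Tu_M'=\frac23u_M'$. Every other eigenvalue of $T$ is thus at most $\sqrt{0.885-4/9}<0.664$. ∎

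**Proof of Theorem 3.1(c).** Take $c_1\le1$. Let $M=\lceil N/2\rceil$, $u=u_M(\cdot-\theta)$ and $\|v\|_*=\sqrt N\|v\|$. On $\mathcal T_{2N}$ we have $\|v\|_\infty\le C\|v\|_*$. As $\|1-u^2\|_*\le1$, this gives $\|u\|_\infty\le C$. Also
$$cN\le\|u'\|_*\le\tfrac32\|(1-u^2)u'\|_*\le CN,$$
where the lower bound comes from the value at the first node.

Let $m(t)\pm h(t)$ be the roots near $\pm1$ of $X^3-X=\varepsilon f(t)$. The functions $m$ and $h-1$ are $O(F)$ in $C^1$. The function $z=m+hu$ has only odd harmonics, and
$$z^3-z-\varepsilon f=h^2(u^2-1)(hu+3m)=u^3-u+O(F)|1-u^2|.\tag{9}$$
Since $\|z'-u'\|_*\le CFN$, (3) gives $\|Qz\|_*+\|Qz\|_\infty\le CF$.

Seek $x=Pz+v$ with $v\in\mathcal O_M$ orthogonal to $u'$. We have $\omega^2N^2+2k\omega N\le3F$. Hence, by (9),
$$P(x^3-x)-\varepsilon(f-\mathcal Lx)=Hv+r(v),$$
where $\|r(0)\|_*\le CF$ and $r$ has Lipschitz constant $O(F+R)$ on the ball $\|v\|_*\le R\le1$. By Lemma 3.1 and contraction, the right side equals a multiple $\lambda u'$ for some $v$ with $\|v\|_*\le CF$, depending continuously on $\theta$.

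Now $\|x-u\|_\infty\le CF$ and $\|x'-u'\|_*\le CFN$, so $\langle u'x'\rangle>0$. Testing with $x'$ gives
$$\varepsilon\lambda\langle u'x'\rangle=2k\omega\|x'\|^2-F\langle x\sin t\rangle=-F\big(\langle u_M\sin t\rangle\cos\theta+O(F+N/\nu)\big).$$
For small $F$ and $c_1$, this vanishes at some $\theta$ near $\pi/2$ and at some $\theta$ near $3\pi/2$. The two resulting solutions of (2) have opposite signs of $\langle x\cos t\rangle$. They satisfy $\langle|x|\rangle\ge0.3-O(F)$ and $\langle|x\pm1|\rangle\ge1$. By part (a), they are $\frac14$-artifacts. ∎

### 3.3 A single transition on the line

Put $G(z)=(3z-z^3)/2$ and $W(z)=(z^2-1)^2/4$. On the line let $\hat v(\xi)=\int v(s)e^{-i\xi s}ds$. Let $P_{\mathbb R}$ be the projection onto frequencies in $[-1,1]$, whose kernel is $\sin s/(\pi s)$. Let $u_0(s)=\frac2\pi\int_0^s\frac{\sin r}r\,dr$.

**Lemma 3.2** *There is a smooth odd function $u$ such that $w=u-\operatorname{sign}$ and $\Phi=G(u)-\operatorname{sign}$ have the following properties.*

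*(i) $u=u_0+P_{\mathbb R}\Phi$, $\ |w(s)|\le C(1+|s|)^{-1}$ and $|\Phi(s)|\le C(1+|s|)^{-2}$.*

*(ii) The operator $G'(u)P_{\mathbb R}$ is compact on $L^2(\mathbb R)$. The range of $\mathcal K=I-G'(u)P_{\mathbb R}$ is the orthogonal complement of $u'$.*

*(iii) The real number $\gamma=2+i\hat\Phi(1)$ satisfies $\gamma^2=\pi E$, where $E=\int W(u)\,ds>0$.*

**Proof.** Let $u$ be a locally uniform limit of a subsequence of $u_M(s/2M)$. It is bounded and has spectrum in $[-1,1]$. Moreover, $u^3-u$ has no spectrum in $(-1,1)$, and $\int(1-u^2)^2\le0.885\pi$. The bounds at the nodes show that $u\to1$ at $+\infty$. So $w\in L^2$, and the first assertion of (i) follows.

As $|\Phi|\le Cw^2$, we have
$$|w(s)|\le\frac C{1+|s|}+C\int\frac{w(r)^2\,dr}{1+|s-r|}.$$
Put $m(R)=\sup_{|s|\ge R}|w(s)|$. Split the integral at $|r|=R/2$ and apply Cauchy–Schwarz to the outer part. For large $R$ this gives $m(R)\le C/R+\frac14m(R/2)$, and (i) follows.

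The squared Hilbert–Schmidt norm of $(1-u^2)P_{\mathbb R}$ is $\pi^{-1}\int(1-u^2)^2<8/9$. So the eigenvalue $2/3$ of $P_{\mathbb R}(1-u^2)P_{\mathbb R}$, with eigenvector $u'$, is simple. Since $G'(u)=\frac32(1-u^2)$, the kernel of $\mathcal K^*$ is spanned by $u'$. This proves (ii).

The function $\psi(\xi)=2+i\xi\hat\Phi(\xi)$ is real, even and continuous. The transform of $u'$ is $\psi1_{[-1,1]}$, and that of $G(u)-u$ is $(i\xi)^{-1}\psi1_{|\xi|>1}$. Transforming the identity $u'(G(u)-u)=-\frac12(W(u))'$ at a small $\eta>0$ yields
$$\frac1{2\pi}\int_1^{1+\eta}\frac{\psi(\xi)\psi(\eta-\xi)}{i\xi}\,d\xi=\frac\eta{2i}\,\widehat{W(u)}(\eta).$$
Dividing by $\eta$ and letting $\eta\to0$ proves (iii). ∎

### 3.4 Exponentially many solutions

**Proof of Theorem 3.2.** Let $L_0$ be a large absolute constant and let $N\ge(2L_0)^3$. Choose an even $n$ with $L=2\pi N/n\in[L_0,2L_0]$, and assume
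$$F\le L^{-2},\qquad k\omega N^2\le FL^{-2}.\tag{10}$$
All implied constants below are independent of $L$ and $N$.

We use the variable $s=Nt$ on the circle of length $\ell=nL$. Primes and integrals now refer to $s$, and $|s|$ is the distance from $0$. By Bernstein's inequality, $\mathcal L$ has norm at most $3F/N$ on $(\mathcal T_N,\|\cdot\|_\infty)$. Equation (2) is equivalent to
$$x=PG(x)+\Delta,\qquad\Delta=\tfrac\varepsilon2(f-\mathcal Lx).\tag{11}$$

*Step 1. The unknowns.* Let $t_j=2\pi j/n$ and $\zeta_j=e^{-it_j}$. The Fejér kernel $\mathcal F(t)=\sin^2(nt/2)/(n^2\sin^2(t/2))$ satisfies $\sum_j\mathcal F(t-t_j)=1$, where sums run over $j$ modulo $n$. For $a\in\mathbb R^n$ with zero sum put
$$\Theta_a(t)=\frac1n\sin^2\frac{nt}2\sum_ja_j\cot\frac{t-t_j}2=\frac n2\sum_ja_j\mathcal F(t-t_j)\sin(t-t_j).$$
This trigonometric polynomial vanishes at all $t_j$ and determines $a$. Its degree is less than $n$, because the top terms cancel. Our unknowns range over the closed convex set
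$$\|\phi_j\|_{L^2(\mathbb R)}\le L^{-3/4}\ \ (j\bmod n),\qquad\|\Theta_a\|_\infty\le\tfrac12,\qquad|\theta|\le\tfrac\pi2.\tag{12}$$

With $I_*=[-2L/3,2L/3]$, set
$$\Phi_j=(\Phi+\phi_j)1_{I_*},\qquad\gamma_j=2+i\hat\Phi_j(1)=\gamma+O(L^{-1/4}).$$
By the Fejér–Riesz theorem [10], a strictly positive trigonometric polynomial of degree less than $n$ equals $|p(e^{-it})|^2$ for a unique polynomial $p$ of degree less than $n$ with $p(0)>0$ and no zeros in the closed unit disc. The factor $p$ depends continuously on the data. Define it by
$$|p(e^{-it})|^2=\sum_j|\gamma_j/\gamma|^2\mathcal F(t-t_j)+\Theta_a(t)=1+\Theta_a(t)+O(L^{-1/4}).\tag{13}$$

In the disc we have $1/3\le|p|^2\le2$ and $|p'|\le Cn$. Since $\log p$ has bounded real part, $|(\log p)'(\zeta)|\le C\min(n,(1-|\zeta|)^{-1})$. Choose the branch with $\arg p(0)=0$. Integration along two radii and an inner arc gives
$$|\arg p(\zeta_j)-\arg p(\zeta_l)|\le C\log(2+|j-l|),\qquad|\arg p(\zeta_j)|\le C\log n.$$

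Let $A$ be any subset containing at least half of the even indices in $(0,n/6]$. Put $b_j=b$ for $j\in A$ and $b_j=0$ otherwise, extended periodically. Here $b\in2\pi\mathbb N$ is fixed below. Choose $\alpha_j\in[0,2\pi)$ with $e^{i(jL+\alpha_j)}=(-1)^j$. We place the transitions at
$$s_j=jL+N\theta+\alpha_j+b_j+\arg(\gamma_j/\gamma)-\arg p(\zeta_j).$$
Then
$$(-1)^j\gamma_je^{-is_j}=\gamma e^{-iN\theta}p(\zeta_j),\qquad|s_{j+1}-s_j-L-b_{j+1}+b_j|\le C_0,\tag{14}$$
with $C_0$ independent of $b$. Let $R_0$ be such that $|w(s)|\le1/4$ for $|s|\ge R_0$, and fix $b\ge25(C_0+R_0+1)$. We also have
$$s_j-s_l=(j-l)L+O(\log(2+|j-l|)).\tag{15}$$

Let $\Sigma$ be the step function equal to $(-1)^j$ on $(s_j,s_{j+1})$. Define $y$, and then $x\in\mathcal T_N$, by
$$y=\Sigma+\sum_j(-1)^j\Phi_j(\cdot-s_j),\qquad x=Py+\Delta.$$
The second equation is linear in $x$ and uniquely solvable, because $\mathcal L$ is small. By (11), it suffices to achieve $y=G(x)$.

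*Step 2. The shape of $x$.* Let $\Pi$ be the projection onto the harmonics $e^{imt}$ with $m>N$, and put
$$\kappa(s)=\frac1{\ell(e^{-is/N}-1)}=\frac1{2\ell}\Big(i\cot\frac s{2N}-1\Big).$$
Away from $0$, the kernel of $\Pi$ is $e^{is}\kappa(s)$. That of $P$ is $D(s)=-2\operatorname{Re}(e^{is}\kappa(s))$.

Let $Y$ be the odd sawtooth with jump $2$ at $0$ and slope $-2/\ell$. Then $\Sigma-\sum_j(-1)^jY(\cdot-s_j)$ is constant, and $(PY)'=2D-2/\ell$. Summation by parts gives
$$\Pi Y=\frac2{i\ell}\sum_{m>N}\frac Nm\,e^{ims/N}=-2ie^{is}\kappa(s)+O(|s|^{-2}).$$
Put $Y_j=Y+\Phi_j$ and $H_j=\gamma_je^{is}\kappa(s)$, and define remainders by
$$\Pi Y_j=-iH_j+r_1,\qquad PY_j-Y=2\operatorname{Re}(iH_j)+r_2,\qquad(PY_j)'+\tfrac2\ell=-2\operatorname{Re}H_j+r_3.$$

For $|s|\ge3L/4$, all three remainders are $O(L^{3/4}|s|^{-2})$. To see this, replace $\kappa(s-r)$ by $\kappa(s)$ in the convolutions, using $\kappa'=O(|s|^{-2})$ and $\int(1+|r|)|\Phi_j(r)|\,dr=O(L^{3/4})$.

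On $L/50\le|s|\le L$, the remainders are $O(L^{-3/4})$ in $L^2$, and $r_2$ is also $O(L^{-3/4})$ pointwise. Indeed, the same replacement handles $\Phi1_{|r|\le L/100}$. The rest of $\Phi_j$ is $O(L^{-3/4})$ in $L^2$ and $O(L^{-1/4})$ in $L^1$.

For $|s|\le2L$ we have $D=\sin s/(\pi s)+O(1/N)$. So Lemma 3.2(i) gives
$$PY_j-Y=w+P_{\mathbb R}\phi_j+O(L^{-5/4}),\qquad|s|\le3L/5.$$

It remains to sum the main terms, which decay only like $1/|s|$. Fix $l$ and put
$$s_j^*=s_l+(j-l)L\quad(|j-l|\le n/2),\qquad\tau=t_l+(s-s_l)/N,\qquad\zeta=e^{-i\tau}.$$
Lagrange interpolation at the roots of unity gives exactly
$$h(s):=\gamma e^{-iN\theta}\sum_jp(\zeta_j)\kappa(s-s_j^*)=\frac{\gamma e^{-iN\theta}}L\,\frac{p(\zeta)}{\zeta^n-1}.\tag{16}$$
By (14) and (15), on the plateau $s_l+[L/40,39L/40]$ we have
$$\sum_j(-1)^jH_j(s-s_j)=e^{is}h+O(L^{-2}).$$
With the term $j=l$ omitted on both sides, the same holds for $|s-s_l|\le3L/5$. There the reduced sum is $O(1/L)$, because both
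$$\frac{p(\zeta)-p(\zeta_l)}{\zeta^n-1}\qquad\text{and}\qquad\frac1{\zeta^n-1}-\frac{\zeta_l}{n(\zeta-\zeta_l)}$$
are bounded.

It follows that $Py$, $x$ and $x'$ are bounded, and that $\Delta,\Delta'=O(F)$. On the cell $I_l=[(s_{l-1}-s_l)/2,(s_{l+1}-s_l)/2]$ we obtain
$$(-1)^lx(s_l+s)=u(s)+P_{\mathbb R}\phi_l(s)+\varrho(s),\tag{17}$$
where $\varrho=O(L^{-3/4})$, and $\varrho=O(L^{-1})$ for $|s|\le L/5$. On the plateau, with errors $O(L^{-3/4})$ in $L^2$,
$$\Pi y\approx-ie^{is}h,\qquad x'\approx-2\operatorname{Re}(e^{is}h).\tag{18}$$

*Step 3. A fixed point.* On the line define
$$\mathcal R_j=1_{I_j}\big[G((-1)^jx(s_j+\cdot))-\operatorname{sign}\big]-1_{I_*}\Phi-G'(u)P_{\mathbb R}\phi_j.$$
By (17), $\mathcal R_j=G'(u)\varrho+O(L^{-3/2})$ on $I_j$. The decay of $G'(u)$ and $\Phi$ now gives $\|\mathcal R_j\|_{L^2}=O(1/L)$.

Fix a smooth $Z$ supported in $[-1,1]$ with $\int Zu'=1$. Put
$$\lambda_j=-\int\mathcal R_ju'=O(1/L),\qquad\mu_j=(-1)^j\lambda_j\int Z(s-s_j)x'(s)\,ds.$$
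Integration by parts and (17) show that $\mu_j=\lambda_j(1+O(L^{-3/4}))$. Let $\mu^\circ$ be $\mu$ with its mean subtracted, and put $\mathcal B=2\varepsilon\int x'\Delta$.

Consider the map
$$\phi_j\mapsto\mathcal K^{-1}(\mathcal R_j+\lambda_jZ),\qquad a\mapsto a-\frac{2L}{\gamma^2}\mu^\circ,\qquad\theta\mapsto\theta+\mathcal B,$$
where the last two components are then retracted radially onto their sets in (12). Here $\mathcal K^{-1}$ is a bounded right inverse on the range given by Lemma 3.2(ii).

For large $L$ this map sends (12) continuously into itself. It is compact, since $\mathcal R_j$ is a continuous function of the finite-dimensional data $x,s_1,\dots,s_n$ plus a compact linear term. By Schauder's theorem it has a fixed point, which we consider from now on.

The first component shows that $\phi_j$ is supported in $I_*$ and that
$$y=G(x)+\sum_j(-1)^j\lambda_jZ(\cdot-s_j).\tag{19}$$
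Since $Qy=y-x+\Delta$, this implies
$$x'Qy=\sum_j(-1)^j\lambda_jZ(\cdot-s_j)x'-\tfrac12(W(x))'+x'\Delta.\tag{20}$$

*Step 4. The energy balance.* By (10),
$$\mathcal B/F=\int_0^{2\pi}x\sin t\,dt+O(L^{-2}).$$
We may replace $x$ by $y$ at a cost $O(F)$. Since $\Phi$ is odd, $\int\Phi_j=O(L^{-1/4})$. So we may then replace $y$ by $\Sigma$ at a cost $O(L^{-5/4})$. Now
$$\int_0^{2\pi}\Sigma\sin t\,dt=2\sum_{j\text{ even}}\Big(\cos\frac{s_j}N-\cos\frac{s_{j+1}}N\Big)=\frac2N\sum_{j\text{ even}}(s_{j+1}-s_j)\sin(t_j+\theta)+O(L^{-2}).$$
By (14), the main term differs from $-\frac{2b}N\sum_{j\in A}\sin(t_j+\theta)$ by at most $C_0n/N$. We have $\cos t_j\ge1/2$ on $A$, and $|A|\ge n/25$. Hence the main term is at least $2\pi/L$ if $\theta=-\pi/2$, and at most $-2\pi/L$ if $\theta=\pi/2$.

The fixed point therefore has $|\theta|<\pi/2$ and $\mathcal B=0$. Integrating (20) gives $\sum\mu_j=0$, so $\mu^\circ=\mu$.

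*Step 5. The multipliers vanish.* Fix a smooth nonzero $\chi_0\ge0$ supported in $[0,1/40]$. For any $l$ and any integer $1\le m\le38$ put
$$\chi(s)=\chi_0\Big(\frac{s-s_l}L-\frac m{40}\Big),\qquad\tilde\chi(r)=\text{p.v.}\int\chi(s)\operatorname{Im}\kappa(s-r)\,ds.$$
For $q=0,1,2$ we have $|\tilde\chi^{(q)}(r)|\le CL(L+|r-s_l|)^{-1-q}$.

The product $x'\Pi y$ has only positive frequencies, so it is the positive-frequency part of $x'Qy$. This is the mechanism of Bedrosian's identity [11]. Therefore
$$\operatorname{Im}\int\chi\,x'\,\Pi y=\int\tilde\chi\,x'Qy.\tag{21}$$
By (18), the left side is $\int\chi|h|^2+O(L^{-5/4})$. Here the oscillatory term $\int\chi h^2e^{2is}$ is $O(L^{-2})$ by integration by parts.

On the right we insert the three terms of (20). By (15), the first contributes $\sum_j\mu_j\tilde\chi(s_j^*)+O(L^{-2})$. By (17),
$$\int_{I_j}|W(x(s_j+s))-W(u(s))|\,ds=O(L^{-1/4}).\tag{22}$$
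Since $W(u)=O((1+|s|)^{-2})$, the second term contributes $\frac E2\sum_j\tilde\chi'(s_j^*)+O(L^{-5/4})$. In the third we integrate the part containing $f$ by parts. This bounds it by
$$CF\big(\|\tilde\chi'\|_{L^1}+\|\tilde\chi\|_{L^1}/N\big)=O(L^{-2}).$$

Using $\gamma^2=\pi E$, the three main integrands are given exactly by
$$|h|^2=\frac{\gamma^2|p(\zeta)|^2}{4L^2\sin^2(n\tau/2)},\qquad\sum_j\mu_j\operatorname{Im}\kappa(s-s_j^*)=\frac{\Theta_\mu(\tau)}{2L\sin^2(n\tau/2)},$$
$$-\frac E2\sum_j\operatorname{Im}\kappa'(s-s_j^*)=\frac{\gamma^2}{4L^2\sin^2(n\tau/2)}.$$
Put $\tilde a=a-2L\mu/\gamma^2$. Then (13) and (21) give
$$\int\frac{\chi(s)\,\Theta_{\tilde a}(\tau)}{\sin^2(n\tau/2)}\,ds=O(L^{3/4}).$$
So $\Theta_{\tilde a}(\tau)=O(L^{-1/4})$ at some point of the support of $\chi$.

As $l$ and $m$ vary, these values of $\tau$ come within $\pi/(10n)$ of every point of the circle. By Bernstein's inequality,
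$$(1-\pi/10)\|\Theta_{\tilde a}\|_\infty=O(L^{-1/4}).$$
Thus the retraction in Step 3 is inactive and $\tilde a=a$. All $\mu_j$, and with them all $\lambda_j$, vanish. By (19), $y=G(x)$, and so $x\in S_N(\omega)$.

*Step 6. Counting.* By (17), the zeros of $x$ form $n$ clusters, one within $R_0$ of each $s_j$. Up to a cyclic relabelling, $x$ therefore determines each gap $s_{j+1}-s_j$ with error at most $2R_0$. By (14) and the choice of $b$, these data determine $A$. So at most $n$ sets $A$ give the same $x$, and we have at least $2^{\lfloor n/12\rfloor-1}/n$ solutions, where $n\ge\pi N/L_0$.

Each of them satisfies $\langle|x-\Sigma|\rangle=O(L^{-3/4})$ and $\langle\Sigma\rangle=O(1/L)$. By Theorem 3.1(a), it is a $\frac14$-artifact.

For small $c_2$ and $F_0$, the hypotheses of the theorem imply (10), and the count exceeds $e^{c_2N}$. The orders $N<(2L_0)^3$ are covered by Theorem 3.1(c), after decreasing $c_2$. ∎

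## 4 Results and Discussion

System (2) with (8) consists of cubic equations in $2N+1$ unknowns. By Milnor's bound [12], its real solution set has at most $3\cdot5^{2N}$ connected components. So whenever this set is finite, the exponential order in Theorem 3.2 cannot be exceeded.

Two common checks on a computed solution are the size of the residual $\mathcal Lx+g(x)-f$ and the Floquet multipliers of the linearization along $x$. The artifacts above can pass both.

**Corollary 4.1** *Let $\varepsilon=1$, $k>0$ and $\eta>0$. There are positive $c_3,F_1,N_1$, depending on $k$ and $\eta$, with the following property. If $0<F\le F_1$ and $N_1\le N\le c_3\sqrt\nu$, then at least $e^{c_3N}$ of the $\frac14$-artifacts have $\|\mathcal Lx+g(x)-f\|\le\eta$ and both Floquet multipliers inside the unit circle.*

**Proof.** The construction in Section 3.4 works for every sufficiently large $L_0$. By (22), $\langle W(x)\rangle=O(1/L)$. So $\langle|x^2-1|\rangle$ and the norm of the residual $Q(x^3-x)$ are both $O(L^{-1/2})$.

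In the original time, the linearized equation is
$$\ddot\xi+2k\dot\xi+2\xi=-3(x^2-1)\xi.$$
A quadratic Lyapunov function $\mathcal V$ for the left side satisfies $\dot{\mathcal V}\le(-c(k)+C(k)|x^2-1|)\mathcal V$. For large $L_0$, it decreases strictly over a period. ∎

This does not conflict with Urabe's test [2], which also requires a bound on the inverse of the linearized operator. It shows that a small residual and a stable linearization cannot replace that bound.

## 5 Conclusion

For the polynomial oscillators of Theorem 2.1, monotonicity of the restoring force decides whether one truncation order can exclude artifacts of a given size at all frequencies. For the weakly forced softening and double-well Duffing oscillators, the required order is comparable to $F/(k\omega)$ when this ratio is large. Exponentially many artifacts appear before that order is reached, although the three correct solutions converge geometrically throughout.

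The results concern the classical equations (2), not the further simplifications made in [1], and the constants have not been optimized. Stronger forcing and the hardening oscillator with damping tending to zero are left open here.
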